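# Data-Based Bandwidths for Kernel Regression With Repeated Measurements: When Can the Optimum Be Attained?

Claude

*Autonomous unpublished manuscript*

A mean curve $f$ is observed at $n$ points on each of $m$ units, with errors that have a stationary correlation function $\rho$ within units. Hart and Wehrly (1986) found the optimum bandwidth for a kernel estimator of $f(x)$ when $\rho$ has a corner at 0 and when it is twice differentiable. This bandwidth depends on unknown quantities, and the reduction in mean squared error that it brings is of second order. We determine when that reduction can be realized from the data. Throughout, $f$ is twice continuously differentiable with $f''(x)\neq0$, $\rho$ is continuous and nonconstant, the design is sufficiently dense, and convergence is required to be locally uniform in $f$.

For Gaussian errors, a data-based bandwidth can attain the optimum if and only if $\rho$ is not twice differentiable at 0. One rule serves for all such $\rho$. A corrected kernel estimator attains the optimum for every $\rho$, and in the twice differentiable case no estimator improves on that reduction by a factor greater than 1 for all $f$. When $\rho$ has a corner, Gaussianity can be replaced by iid units with bounded fourth moments. In that case a randomized data-based bandwidth can multiply the reduction given by the best nonrandom bandwidth by any prescribed factor.

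KEY WORDS: Bandwidth selection; Growth curves; Second-order efficiency; Information inequality; Hardy's inequality.

## 1. INTRODUCTION

Let $f$ be a population mean curve on $[0,1]$, and suppose that $m$ units are measured at the points $0\le x_1<\cdots<x_n\le1$, giving

$$y_i(x_j)=f(x_j)+\varepsilon_i(x_j),\qquad i=1,\ldots,m,\quad j=1,\ldots,n. \tag{1.1}$$

The errors have mean 0, are uncorrelated between units, and have covariance $\sigma^2\rho(x_j-x_l)$ within a unit. The estimator of Gasser and Müller (1979), applied to the sample means $\bar y(x_j)$, is

$$\hat f_h(x)=\sum_{j=1}^n w_j(h)\bar y(x_j),\qquad w_j(h)=h^{-1}\int_{s_{j-1}}^{s_j}K((x-u)/h)\,du, \tag{1.2}$$

where $s_0=0$, $s_n=1$, and $s_j=(x_j+x_{j+1})/2$ otherwise.

Hart and Wehrly (1986), hereafter HW, minimized the mean squared error (MSE) of (1.2) over nonrandom bandwidths tending to 0. Write $\theta=f''(x)\ne0$, $\sigma_K^2=\int u^2K(u)\,du$, and $C_K=\iint|u-v|K(u)K(v)\,du\,dv$. Their Theorem 3 concerns a correlation function with a corner, $\sigma^2\{1-\rho(t)\}\sim\lambda|t|$. If $m=O(n)$, the best bandwidth is

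$$h_m=\{\lambda C_K/(\sigma_K^4\theta^2m)\}^{1/3}, \tag{1.3}$$

and its MSE is smaller than $\sigma^2/m$ by an amount of order $m^{-4/3}$. We call this amount the *gain*. Their Theorem 4 concerns a twice differentiable $\rho$, for which the gain is of order $m^{-2}$.

The two optimum bandwidths involve $\sigma^2$, $\rho$, and $\theta$. Estimating them consistently does not by itself secure the gain. A random bandwidth $\hat h$ adds to the MSE a term proportional to the covariance of $\hat h^2$ with the mean error at $x$. In the corner case, even if $\hat h^2/h_m^2\to1$ in mean square, the Cauchy–Schwarz inequality bounds this term only by $o(m^{-7/6})$, which may far exceed the gain.

The expansions of HW were extended to nonstationary errors by Ferreira, Núñez-Antón, and Rodríguez-Póo (1997) and Benhenni and Rachdi (2007). Other linear smoothers were treated by Benhenni and Degras (2011) and Benelmadani, Benhenni, and Louhichi (2018a,b). These expansions are for nonrandom bandwidths, and Benhenni and Degras explicitly left the theory of a plug-in rule open. Rice and Silverman (1991) proposed cross-validation by deleting whole curves, and Hart and Wehrly (1993) proved that it consistently selects a global bandwidth for continuously observed Gaussian curves. Cai and Yuan (2011) obtained minimax rates, which do not distinguish terms of second order. We know of no published result that decides whether a data-based bandwidth can deliver the pointwise gain found by HW.

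We answer this question for Gaussian errors and every continuous nonconstant $\rho$, under a design condition that holds in both theorems of HW. The answer is yes when $\rho$ is not twice differentiable at 0, and no when it is. An additive correction to (1.2) recovers the gain in both cases, with no knowledge of which case holds. In the corner case we need only iid units with bounded fourth moments and $m=o(n^2)$, for designs with spacings $O(1/n)$. There we show that (1.3) can be matched, and also beaten by any factor, by a data-based choice of $h$ in (1.2).

Section 2 gives the assumptions and the efficiency criterion, and Section 3 defines the procedures. The theorems are stated and discussed in Section 4. Section 5 lists some open questions. Proofs are in the Appendix.

## 2. THE MODEL AND THE EFFICIENCY CRITERION

Fix $0<x<1$ and put $h_*=\min(x,1-x)$. The kernel $K$ is a symmetric density, Lipschitz on the real line and vanishing outside $[-1,1]$. Limits are taken as $m\to\infty$, and the design may depend on $m$. Its mesh is $\Delta=\max_{0\le j\le n}(x_{j+1}-x_j)$, where $x_0=0$ and $x_{n+1}=1$. By *Gaussian errors* we mean that all of the errors in (1.1) are jointly normal.

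We assume that $\sigma^2>0$ and that $\rho$ is a continuous, nonconstant correlation function on $[-1,1]$. Define

$$\gamma(t)=\sigma^2\{1-\rho(t)\},\qquad \omega(t)=\max_{|s|\le\min(t,1)}\gamma(s),\qquad \kappa=\lim_{t\to0}2\gamma(t)/t^2 .$$

The limit exists in $(0,\infty]$ (see the Appendix). We call $\rho$ *rough* if $\kappa=\infty$ and *smooth* if $\kappa<\infty$. It is classical that $\rho$ is smooth exactly when it is twice differentiable at 0. It is then twice continuously differentiable, and $\kappa=-\sigma^2\rho''(0)$.

Let $a=a_m$ be the largest root of $\omega(a)=ma^4$. Our design condition is

$$\Delta=o(a^2)\quad\text{and}\quad\omega(\Delta)=o(\omega(a)). \tag{2.1}$$

For each $\rho$, it holds once the design is fine enough relative to $m$. If $\rho$ is Lipschitz, the second part follows from the first. When $\Delta=O(1/n)$, condition (2.1) holds for $m=o(n^{3/2})$ in the corner case and for $m=o(n)$ in the smooth case.

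Now put $b_h=\sigma_K^2h^2/2$ and

$$\Gamma(h)=\iint\gamma(h(u-v))K(u)K(v)\,du\,dv,\qquad G_m(\theta)=\max_{0\le h\le h_*}\{\Gamma(h)/m-\theta^2b_h^2\}. \tag{2.2}$$

Theorem 1 will identify $G_m(\theta)$ as the best gain of a nonrandom bandwidth. In the corner and smooth cases, $\Gamma(h)\sim\lambda C_Kh$ and $\Gamma(h)\sim2\kappa b_h$, respectively. One then recovers the gains of HW,

$$G_m(\theta)\sim\tfrac34(\lambda C_K)^{4/3}(\sigma_K^4\theta^2)^{-1/3}m^{-4/3}\quad\text{and}\quad G_m(\theta)\sim\kappa^2/(\theta^2m^2). \tag{2.3}$$

The *efficiency* of an estimator $\tilde f$ of $f(x)$ is

$$e_m(\tilde f,f)=\frac{\sigma^2/m-E\{\tilde f-f(x)\}^2}{G_m(f''(x))}.$$

A relation holds *locally uniformly* if it holds uniformly over each compact subset of $\{f\in C^2[0,1]:f''(x)\ne0\}$. An estimator *attains the optimum* if $e_m\ge1-o(1)$ locally uniformly. As usual in efficiency theory, the uniformity serves to exclude constructions of the Hodges type.

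A *selector* is a statistic $\hat h$ with values in $(0,h_*]$, and its efficiency is that of $\hat f_{\hat h}(x)$. Selectors and estimators may use an auxiliary random variable independent of the data.

## 3. DATA-BASED PROCEDURES

None of the following procedures uses $f$, $\sigma^2$, or $\rho$. They need only be defined for large $m$, and ties are resolved by taking the smallest candidate.

Let $\hat\gamma(x_j,x_l)$ be half the sample variance of the differences $y_i(x_j)-y_i(x_l)$, and put

$$\hat\Gamma(h)=\sum_{j,l}w_j(h)w_l(h)\hat\gamma(x_j,x_l).$$

Given a spacing $g$, let $z_-,z_0,z_+$ be the design points nearest to $x-g$, $x$, $x+g$. The second derivative of the parabola through the three corresponding sample means is

$$T=d_-\bar y(z_-)+d_0\bar y(z_0)+d_+\bar y(z_+).$$

Here $d_\pm>0$ and $d_-+d_0+d_+=0$. We also set $\hat\kappa=d_-\hat\gamma(z_-,z_0)+d_+\hat\gamma(z_+,z_0)$.

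*A selector for the corner case.* Take $g=1/\log m$, and compute $T$ and $\hat\gamma$ from the first $k=\lfloor m^{1/4}\rfloor$ units only. Let $\check\lambda$ and $\check L$ be the points of $[g,1/g]$ nearest to $\hat\gamma(z_+,z_0)/g$ and $|T|$. Define

$$\check h=\{\check\lambda C_K/(\sigma_K^4\check L^2m)\}^{1/3}. \tag{3.1}$$

All $m$ units are then used in (1.2).

The next two procedures use all units at every stage. Let $\mathcal H=\{1/m,2/m,\ldots\}\cap(0,h_*]$. Let $U$ be an auxiliary variable whose density is infinitely differentiable and vanishes outside $[1,2]$. For $0<\eta\le1$ put

$$\hat L=(T^2+1/m)^{1/2}e^{-\eta U}. \tag{3.2}$$

The perturbation makes the distribution of the selected bandwidth vary smoothly with $T$, even when the criterion has several maxima.

*A selector for all rough correlation functions.* Let $\hat a$ be the largest $h\in\mathcal H$ with $\hat\Gamma(h)\ge mh^4$, or $1/m$ if there is none. Take $g=\eta=\min\{h_*/2,\,1/\log(2+m\hat a^2)\}$ and

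$$\hat h=\arg\max_{h\in\mathcal H}\{\hat\Gamma(h)/m-\hat L^2b_h^2\}. \tag{3.3}$$

*A corrected estimator for all correlation functions.* Take $g=1/\log m$ and $\eta=1$. Let $\tilde h$ maximize $\hat\Gamma(h)-2\hat\kappa b_h$ among the $h\in\mathcal H$ that satisfy $\hat\Gamma(h)\ge m\hat L^2b_h^2$, with $\tilde h=1/m$ if there are none. Define

$$f^\dagger=\hat f_{\tilde h}(x)-b_{\tilde h}T-\frac{\hat\kappa T}{mT^2+1}. \tag{3.4}$$

The second term removes the smoothing bias. The purpose of the third is explained in Remark 3.

## 4. ASYMPTOTIC MEAN SQUARED ERROR OF THE PROCEDURES

We begin with nonrandom bandwidths, for which only second moments matter.

*Theorem 1.* Assume (2.1). For each fixed $A$, locally uniformly and uniformly in $0<h\le Aa$,

$$\mathrm{MSE}(\hat f_h(x))=\sigma^2/m-\Gamma(h)/m+\theta^2b_h^2+o(G_m(\theta)).$$

If $A$ is large enough, the MSE eventually exceeds $\sigma^2/m$ along any sequence with $Aa<h\to0$. Consequently, nonrandom bandwidths tending to 0 have efficiency at most $1+o(1)$, and a maximizer in (2.2) has efficiency tending to 1.

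*Proof.* See the Appendix.

*Theorem 2.* Suppose that the units are iid, the fourth moments of the errors are uniformly bounded, $\gamma(t)\sim\lambda|t|$ with $\lambda>0$, and $m\Delta^2\to0$. Then nonrandom bandwidths tending to 0 have efficiency at most $1+o(1)$, and the following hold.

(a) The selector (3.1) has efficiency tending to 1 locally uniformly.

(b) For each $M<\infty$ there is a selector, not depending on $f$ or the law of the errors, whose efficiency is at least $M-o(1)$ locally uniformly.

*Proof.* See the Appendix.

*Theorem 3.* Suppose that the errors are Gaussian, $\rho$ is rough, and (2.1) holds. Then the selector (3.3) has efficiency tending to 1 locally uniformly.

*Proof.* See the Appendix.

*Theorem 4.* Suppose that the errors are Gaussian and $\rho$ is smooth. Let $f_0\in C^2[0,1]$ have $f_0''(x)=0$, and put

$$f_\theta(t)=f_0(t)-\theta\sigma^2\rho(t-x)/\kappa,\qquad\theta>0,$$

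so that $f_\theta''(x)=\theta$. The procedures below may depend on $\sigma^2$, $\rho$, and $f_0$. Let $I$ be any compact interval in $(0,\infty)$.

(a) Let $f_0=0$ and assume (2.1). If a selector has efficiency $e_m\ge-o(1)$ at $f_\theta$, uniformly for $\theta$ in compact subsets of $(0,\infty)$, then $\int_I|e_m|\,d\theta\to0$.

(b) Let $f_0$ and the design be arbitrary. If an estimator has efficiency $e_m\ge1-o(1)$ at $f_\theta$, uniformly for $\theta$ in compact subsets of $(0,\infty)$, then $\int_I|e_m-1|\,d\theta\to0$.

*Proof.* See the Appendix.

*Corollary.* For Gaussian errors and a design satisfying (2.1), a selector that attains the optimum exists if and only if $\rho$ is not twice differentiable at 0.

*Proof.* Combine Theorems 3 and 4(a), noting that $\{f_\theta:\theta\in I\}$ is compact in $C^2[0,1]$.

*Theorem 5.* Suppose that the errors are Gaussian and (2.1) holds. Then the estimator (3.4) attains the optimum, whether $\rho$ is rough or smooth.

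*Proof.* See the Appendix.

*Remarks.*

1. Theorem 1 contains the optimality assertions in Theorems 3 and 4 of HW. Theorems 1, 3, and 5 do not require $\rho$ to be Lipschitz or $\gamma$ to behave like a power of $|t|$. Nor need the optimum bandwidth be unique.

2. Theorem 4(a) says more than that the optimum is out of reach. On the stated family, a selector that is never worse than $\sigma^2/m$ to second order obtains no positive fraction of the gain, even when the covariance is known.

3. The smooth case is governed by a differential inequality. If an estimator has bias $u(\theta)/m$ at $f_\theta$, we shall show that

   $$m^2(\sigma^2/m-\mathrm{MSE})\le2\kappa u'(\theta)-u(\theta)^2. \tag{4.1}$$

   The optimum nonrandom bandwidth has bias asymptotic to $\kappa/(m\theta)$. For $u=\kappa/\theta$, the right side of (4.1) is $-3\kappa^2/\theta^2$. Hence a plug-in rule that reproduces this bias locally uniformly *loses*, on average over any interval, at least three times the intended gain. For $u=-\kappa/\theta$, the right side is $\kappa^2/\theta^2$, which is exactly the gain in (2.3). The last term of (3.4) supplies this bias of opposite sign.

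4. Theorem 4(b) holds because the gain found by HW coincides with the critical weight in Hardy's inequality $\int\phi^2/\theta^2\le4\int\phi'^2$. The method behind (4.1) is that of Hodges and Lehmann (1951). Ghosh and Sinha (1981) and Levit (1985) developed such inequalities into a theory of second-order admissibility in parametric models.

5. Theorem 2(b) exploits a contrast that annihilates quadratics but is correlated with the error at $x$. Kernels of higher order profit from the same source (see Falk 1983 for distribution functions). Here the improvement comes from the bandwidth alone, with the nonnegative kernel unchanged. It is not asserted to be uniform over a ball in $C^2$. On that distinction see Brown, Low, and Zhao (1997).

6. Two-stage bandwidth choice goes back to Woodroofe (1970). The risk identity used for Theorems 3 and 5 rests on the lemma of Stein (1981). The bias remainder $O(\Delta^2/h)$ used for Theorem 2 is given for regular designs by Benelmadani et al. (2018b).

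## 5. DISCUSSION

The two cases studied by HW lead to similar formulas, but they differ once the bandwidth must be estimated. Dependence of the bandwidth on the data has an effect of order $a^2/m$ on the MSE, whereas the gain is of order $a^4$. The ratio of the second to the first is $ma^2$, which tends to $\kappa/2$. The cost of selection can therefore be made negligible precisely when $\kappa=\infty$.

Several questions remain. Outside the corner case, our results on data-based procedures assume Gaussian errors, and the proofs use the independence of the sample mean and covariance. We have not treated nonstationary errors or points where $f''(x)=0$. Finally, the tuning sequences in Section 3 were chosen to work for all $\rho$ and $f$ under consideration, and we make no claim about their behavior in small samples.

## APPENDIX: PROOFS OF THEOREMS 1–5

Positive constants are denoted by $c$ and $C$. Order symbols are locally uniform in $f$. Write $B_h$ for the bias of $\hat f_h=\hat f_h(x)$, and put $\Gamma_n(h)=\sum_{j,l}w_j(h)w_l(h)\gamma(x_j-x_l)$. Then

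$$\operatorname{var}(\hat f_h)=\{\sigma^2-\Gamma_n(h)\}/m,\qquad 0<h\le h_*. \tag{A.1}$$

Since $2\gamma$ is the variance of an increment, $\gamma^{1/2}$ is subadditive. It follows that

$$\omega(rt)\le4r^2\omega(t),\qquad r\ge1. \tag{A.2}$$

In particular $ct^2\le\omega(t)\le2\sigma^2$ on $[0,1]$, so $cm^{-1/2}\le a\le Cm^{-1/4}$.

Subadditivity also gives $\gamma(s)^{1/2}\le(s/t)\gamma(t)^{1/2}+\omega(t)^{1/2}$ for $0<t<s$. Letting $t\to0$ shows that $\kappa$ exists and equals $\sup_s2\gamma(s)/s^2$. Hence $N:=ma^2=\omega(a)/a^2\to\kappa/2$.

*Lemma 1.* (a) For $0<h\le h_*$,

$$|\Gamma_n(h)^{1/2}-\Gamma(h)^{1/2}|\le2\omega(\Delta)^{1/2},\qquad c\,\omega(h)\le\Gamma(h)\le16\,\omega(h).$$

As $h\to0$, $B_h=\theta b_h+o(h^2)+O(\Delta)$.

(b) Assume (2.1), and let $L$ range over a compact subset of $(0,\infty)$. For each fixed $A$, $\Gamma_n(h)=\Gamma(h)+o(ma^4)$ uniformly in $h\le Aa$. If $A$ and $m$ are large, then

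$$2\max\{\Gamma(h),\Gamma_n(h)\}<mL^2b_h^2\qquad\text{for }Aa<h\le h_*. \tag{A.3}$$

Moreover $G_m(L)\asymp a^4$, and restricting the maximum in (2.2) to $\mathcal H$ changes it by $o(a^4)$.

*Proof.* (a) Let $Z$ have density $K$, and let $X$ be the design point nearest to $x+hZ$. Then $P(X=x_j)=w_j(h)$ and $|X-x-hZ|\le\Delta$. Taylor's theorem gives the bias formula. If primes denote independent copies, then $\Gamma_n(h)=E\gamma(X-X')$ and $\Gamma(h)=E\gamma(hZ-hZ')$. Subadditivity and Minkowski's inequality give the first bound, and (A.2) gives the upper bound on $\Gamma$.

For the lower bound, choose $r\in(0,1)$ such that $\int\min\{K(u),K(u+s)\}\,du\ge1/2$ for $|s|\le r$. Integrate

$$\gamma(hs)\le2\gamma(h(u-v))+2\gamma(h(u+s-v))$$

against $\min\{K(u),K(u+s)\}K(v)$. This yields $\omega(rh)\le8\Gamma(h)$, and (A.2) finishes the argument.

(b) The first assertion follows from (a) and (2.1). Now write $h=ra$. By (a) and (A.2), both $\Gamma(h)$ and $\Gamma_n(h)$ are at most $Cr^2ma^4$ for $r\ge1$, and $cr^2ma^4\le\Gamma(h)\le Cma^4$ for $r\le1$. Since $b_h^2=\sigma_K^4r^4a^4/4$, we obtain (A.3) and $G_m(L)\asymp a^4$.

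Let $h_0\le Aa$ be a maximizer in (2.2). If $h_0\ge m^{-3/4}$, take the nearest $h\in\mathcal H$. The laws of $hZ$ and $h_0Z$ are within $o(1)$ in total variation. Thus $\Gamma(h)=\Gamma(h_0)+o(\omega(a))$, and also $b_h^2=b_{h_0}^2+o(a^4)$.

If $h_0<m^{-3/4}$, take $h\in\mathcal H$ with $h\sim m^{-2/3}$, so that $b_h=o(a^2)$. By stationarity and convexity of the variance, averaging the error process against the law of $hZ+h_0Z'$ gives no greater variance than averaging it against the law of $h_0Z'$. The former law is within $o(1)$ of that of $hZ$ in total variation. Therefore $\Gamma(h_0)\le\Gamma(h)+o(\omega(a))$, as required. ∎

*Proof of Theorem 1.* The expansion follows from (A.1) and Lemma 1. If $Aa<h\to0$, then eventually $|B_h|\ge|\theta|b_h/2$. Apply (A.3) with $L=|\theta|/2$. ∎

*Proof of Theorem 2.* The difference between $v$ and its nearest design point integrates to 0 over each $[x_j,x_{j+1}]$, so it has a primitive bounded by $\Delta^2$ on $[x_1,x_n]$. Integration by parts gives $E(X-x)=O(\Delta^2/h)$, with $X$ as in Lemma 1. Hence, when $h\to0$ and $\Delta=o(h)$,

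$$B_h=\theta b_h+o(h^2)+O(\Delta^2/h),\qquad\Gamma_n(h)\sim\lambda C_Kh. \tag{A.4}$$

For $h\ge rm^{-1/3}$ with $r>0$ fixed, $\Delta^2/h=o(h^2)$. For smaller $h$, the gain is at most $\Gamma_n(h)/m\le Crm^{-4/3}$. Taking $r$ small proves the assertion about nonrandom bandwidths.

Put $\beta=|\theta|b_{h_m}$. By (1.3) and (2.3), $\lambda C_Kh_m/m=4\beta^2$ and $G_m(\theta)\sim3\beta^2$. We write $\tilde O$ for a bound that holds up to a power of $\log m$.

(a) Every bandwidth used in the rest of this proof lies between $h^-=cm^{-1/3}/\log m$ and $h^+=Cm^{-1/3}\log m$. The errors of the first $k$ units contribute

$$R_h=m^{-1}\sum_{i\le k}\sum_jw_j(h)\varepsilon_i(x_j)$$

to $\hat f_h$. Let $R$ be the supremum of $|R_h|$ over $[h^-,h^+]$. On this range, $w_j(h)$ is at most $C/h^-$ times the length of $[s_{j-1},s_j]\cap[x-h^+,x+h^+]$. Minkowski's inequality gives $ER^2=\tilde O(k/m^2)=\tilde O(m^{-7/4})$.

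The pilot statistics $T$ and $\hat\gamma(z_+,z_0)/g$ have means $\theta+o(1)$ and $\lambda+o(1)$, and variances $\tilde O(1/k)$. Let $\Omega$ be the event that both are within $m^{-1/16}$ of their means and that $R\le m^{-3/4}$. By Chebyshev's inequality, $P(\Omega^c)=\tilde O(m^{-1/8})$. On $\Omega$ we have $\check h/h_m\to1$ uniformly.

Given the first $k$ units, the MSE is

$$(m-k)m^{-2}\{\sigma^2-\Gamma_n(\check h)\}+(B_{\check h}+R_{\check h})^2.$$

By (A.4), this is $\sigma^2/m-\{3+o(1)\}\beta^2$ on $\Omega$. Everywhere, it is

$$\sigma^2/m+\tilde O(m^{-4/3}+R^2). \tag{A.5}$$

The remainder in (A.5) has expectation $o(m^{-4/3})$ over $\Omega^c$. This proves (a).

(b) Let $Q>1$ and $A>1$ be constants to be chosen. Put $H=A\check h$ and $s=(m\check\lambda H)^{1/2}$. Let $W_i$ be the value of $4\hat f_H-5\hat f_{2H}+\hat f_{4H}$ computed from unit $i$ alone, and set

$$\zeta=-\operatorname{sgn}(T)\,s^{-1}\sum_{i>k}W_i .$$

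The selector equals $Q\check h$ with probability $\Phi(\zeta)$ and $\check h$ otherwise, where $\Phi$ is the standard normal distribution function.

Expectations are now conditional on the first $k$ units. With $Y=\hat f_{\check h}-f(x)$ and $D=\hat f_{Q\check h}-\hat f_{\check h}$, the conditional MSE is

$$EY^2+E\{\Phi(\zeta)(D^2+2D\,EY)\}+2E\{(Y-EY)\Phi(\zeta)D\}. \tag{A.6}$$

Let $\xi/m$ and $\delta/m$ be the centered contributions of unit $m$ to $Y$ and $D$, and let $W=W_m-EW_m$. Write $D=D_-+\delta/m$ and $\zeta=\zeta_--\operatorname{sgn}(T)W/s$. The pair $(D_-,\zeta_-)$ is independent of unit $m$. By exchangeability, the last expectation in (A.6) is $1-k/m$ times $E[\xi\{\Phi(\zeta)D-\Phi(\zeta_-)D_-\}]$. By Taylor's theorem, this last quantity equals

$$-\operatorname{sgn}(T)\frac{E(\xi W)}{s}E\{\Phi'(\zeta_-)D_-\}+\frac{E(\xi\delta)}{m}E\Phi(\zeta_-)+O\!\left(\frac{E|D_-|\,E(|\xi|W^2)}{s^2}+\frac{E|\xi W\delta|}{sm}\right). \tag{A.7}$$

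If $\sum v_j=0$, the covariance of $\sum v_j\varepsilon_i(x_j)$ and $\sum v_l^*\varepsilon_i(x_l)$ is $-\sum v_jv_l^*\gamma(x_j-x_l)$. Thus $EW^2$, $E\delta^2$, $E(\xi W)$, and $E(\xi\delta)$ are all $\tilde O(m^{-1/3})$. The fourth moments of $\xi$, $\delta$, and $W$ are bounded, so Hölder's inequality shows that both third moments in (A.7) are $\tilde O(m^{-1/6})$. Also $1/s=\tilde O(m^{-1/3})$, while $|EY|$ and the $L^2$ norms of $D$ and $D_-$ are $\tilde O(m^{-2/3}+R)$. Therefore (A.6) satisfies (A.5) everywhere, and the remainder in (A.7) is $o(\beta^2)$ on $\Omega$.

It remains to evaluate (A.6) on $\Omega$. For the rest of the proof, $c$ and $C$ depend only on $K$, and $m$ is large. By (A.4) and the covariance formula,

$$|EY|\sim\beta,\qquad \operatorname{sgn}(T)ED\sim(Q^2-1)\beta,\qquad \operatorname{var}(D)+|E(\xi\delta)|/m\le CQ\beta^2.$$

Since $4-5+1=0$ and $4-5\cdot2^2+4^2=0$, we have $EW_m=o(m^{-2/3})$. Together with $EW^2\le C\lambda H$, this gives $E\zeta_-^2\le C$, and so $E\Phi'(\zeta_-)\ge c$. We may therefore fix $Q$, depending only on $K$, so that

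$$\operatorname{sgn}(T)E\{\Phi'(\zeta_-)D_-\}\ge\{c(Q^2-1)-CQ^{1/2}\}\beta\ge\beta.$$

Since $4-5\cdot2+4=-2$, the covariance formula also gives

$$E(\xi W)\ge\lambda H\Big\{2\int|u|K(u)\,du-10/A-o(1)\Big\}.$$

Finally, $\lambda H/s\sim2\beta(A/C_K)^{1/2}$. For large $A$, it follows that (A.6) is at most $\sigma^2/m-(cA^{1/2}-C)\beta^2$ on $\Omega$. Choose $A$ with $cA^{1/2}-C\ge3M$, and treat $\Omega^c$ as in (a). ∎

*Proof of Theorems 3 and 5.* We first derive a risk formula that covers both procedures.

Each nonzero $\hat\gamma(x_j,x_l)$ is its mean times a $\chi^2_{m-1}/(m-1)$ variable, and $\hat\Gamma(h)$ is a nonnegative combination of these. By Minkowski's inequality, the $L^p$ norm of $\hat\Gamma(h)-\Gamma_n(h)$ is at most $C_pm^{-1/2}\Gamma_n(h)$ for every $p$. The analogous bound holds for $\hat\kappa$ when $g=1/\log m$.

Let $\Omega$ now be the event that this $\hat\kappa$ and all $\hat\Gamma(h)$, $h\in\mathcal H$, are within relative error $m^{-1/4}$ of their means. Then $P(\Omega^c)$ decreases faster than any power of $m$. Both estimators have fourth moments bounded by a power of $m$, so $\Omega^c$ can be ignored.

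Condition on a sample covariance matrix in $\Omega$. All bounds below are uniform in this matrix. The conditioning fixes $g$, $\eta$, $\hat\Gamma$, and $\hat\kappa$, and leaves the law of $\bar y$ unchanged. The bounds in the proof of Lemma 1(b) give $\hat a\asymp a$. Hence, for (3.3) with $\rho$ rough, $g=\eta\sim1/\log N\to0$. For both procedures, $d_\pm$ and $d_0$ are $O(g^{-2})$, and $T$ is normal with mean $\theta+o(1)$ and variance $O(m^{-1}\log^4m)$.

Let $p_h(t)$ be the probability, over $U$, that $h$ is selected when $T=t$. The selected bandwidth is a function of $\log\hat L=\frac12\log(t^2+1/m)-\eta U$. Differentiating the density of this variable with respect to $t$ shows that, for $|t-\theta|\le|\theta|/2$,

$$\sum_h|p_h'(t)|\le C/\eta,\qquad\sum_h|p_h''(t)|\le C/\eta^2,\qquad\sum_hp_h'(t)=\sum_hp_h''(t)=0. \tag{A.8}$$

For all $t$, the first two sums are bounded by a power of $m$.

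When $h$ is selected, the estimation error is $\xi_h+\beta_h(T)$, where $\xi_h=\hat f_h-E\hat f_h$. For (3.3), $\beta_h(t)=B_h$. For (3.4),

$$\beta_h(t)=B_h-b_ht-\hat\kappa t/(mt^2+1).$$

Put $v_h=\operatorname{var}(\xi_h)$ and $c_h=\operatorname{cov}(\xi_h,T)$. For a function $F$ whose first two derivatives have polynomial growth, Gaussian integration by parts gives

$$E\{\xi_hF(T)\}=c_hEF'(T),\qquad E\{\xi_h^2F(T)\}=v_hEF(T)+c_h^2EF''(T).$$

The conditional MSE is $\sum_hE[p_h(T)\{\xi_h+\beta_h(T)\}^2]$. It therefore equals $E\{J_1(T)+J_2(T)\}$, where

$$J_1=\sum_hp_h(v_h+\beta_h^2+2c_h\beta_h'),\qquad J_2=\sum_h(2c_h\beta_hp_h'+c_h^2p_h''). \tag{A.9}$$

Both functions are bounded by a polynomial in $m$ and $|t|$. By the normal tail bound, it suffices to evaluate them on the interval $|t-ET|<m^{-1/4}$, where $t=\theta+o(1)$.

Consider first the selector (3.3), with $\rho$ rough. On this interval, $\hat L=|\theta|+o(1)$ for every value of $U$. By Lemma 1(b), the criterion in (3.3) is negative for $h>Aa$, and equals $\Gamma(h)/m-\theta^2b_h^2+o(a^4)$ for $h\le Aa$. Its maximum is $G_m(\theta)+o(a^4)>0$. Thus only bandwidths $h\le Aa$ occur in (A.9), and

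$$J_1=\sigma^2/m-G_m(\theta)+o(a^4).$$

Since $|c_h|\le C/(mg^2)$ and $B_h=O(a^2)$, (A.8) gives

$$|J_2|\le C\left(\frac{a^2}{mg^3}+\frac1{m^2g^6}\right)\le Ca^4\left(\frac{\log^3N}{N}+\frac{\log^6N}{N^2}\right).$$

This is $o(a^4)$ because $N\to\infty$. Theorem 3 follows.

Now consider (3.4), with $\rho$ arbitrary. Here $|\theta|/8\le\hat L\le|\theta|/2$. Let $h_0\in\mathcal H$ maximize $\Gamma_n(h)/m-\theta^2b_h^2$. The maximum is $G_m(\theta)+o(a^4)>0$, so $h_0$ satisfies the constraint that defines $\tilde h$. By (A.3), every $h$ satisfying that constraint is at most $Aa$.

Put $\nu=\{d_-\gamma(z_--z_0)+d_+\gamma(z_+-z_0)\}/m$. By (A.2),

$$0\le\nu\le C\omega(g)/(mg^2)\le C\omega(a)/(ma^2)=Ca^2,$$

so $\hat\kappa/m=\nu+o(a^2)$. We also have

$$mc_h=-\sum_jw_j(h)\sum_{l\in\{-,0,+\}}d_l\,\gamma(x_j-z_l).$$

Replacing $x_j$ by $z_0$ turns the right side into $-m\nu$. Subadditivity gives $|\gamma(s)-\gamma(t)|\le C\omega(|s-t|)^{1/2}$. For $h\le Aa$, the replacement therefore causes an error $O(\omega(a)^{1/2}g^{-2})=O(m^{1/2}a^2\log^2m)$. Hence, uniformly in $h\le Aa$,

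$$c_h=-\nu+o(a^2),\qquad\beta_h=-\nu/\theta+o(a^2),\qquad\beta_h'=-b_h+\nu/\theta^2+o(a^2).$$

The leading terms of $c_h$ and $\beta_h$ do not depend on $h$. By (A.8) with $\eta=1$, it follows that $J_2=o(a^4)$. Further,

$$\sigma^2/m-J_1=\sum_hp_h\{\Gamma_n(h)/m-2\nu b_h+\nu^2/\theta^2\}+o(a^4).$$

By the definition of $\tilde h$, whenever $p_h>0$ the expression in braces is at least its value at $h_0$, minus $o(a^4)$. That value is

$$\Gamma_n(h_0)/m-\theta^2b_{h_0}^2+(\theta b_{h_0}-\nu/\theta)^2\ge G_m(\theta)-o(a^4).$$

Theorem 5 follows. ∎

*Proof of Theorem 4.* Regard the errors as values of independent stationary Gaussian processes on $[0,1]$. Then $\bar y(x)$ and the mean error $\bar\varepsilon(x)$ are defined even if $x$ is not a design point. The law of the processes under $f_\theta$ has density proportional to $\exp\{-m\theta\bar y(x)/\kappa\}$ with respect to their law under $f_0$.

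For an estimator $\tilde f$, put

$$D=\tilde f-\bar y(x),\qquad u(\theta)=mE_\theta D,\qquad V_m(\theta)=m^2(\sigma^2/m-\mathrm{MSE}).$$

Under either hypothesis of the theorem, the MSE is finite on any given compact subset of $(0,\infty)$ for large $m$. In the interior of such a set we may differentiate under the expectation, obtaining $u'=-m^2E_\theta\{D\bar\varepsilon(x)\}/\kappa$. Hence

$$V_m=-m^2E_\theta\{2D\bar\varepsilon(x)+D^2\}\le2\kappa u'-u^2,$$

which is (4.1). Let $\theta_0>0$, and let $\phi$ be Lipschitz on $[\theta_0,\infty)$ with bounded support. Integrating by parts and completing the square gives

$$\int_{\theta_0}^\infty V_m\phi^2\,d\theta\le-2\kappa u(\theta_0)\phi(\theta_0)^2+4\kappa^2\int_{\theta_0}^\infty\phi'^2\,d\theta. \tag{A.10}$$

Recall also that $m^2G_m(\theta)\to\kappa^2/\theta^2$ uniformly on compact sets.

(a) We first show that $u(\theta_0)\ge-o(1)$ for every selector. Under $f_{\theta_0}$, subadditivity and Lemma 1(a) give, for all $h\le h_*$,

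$$B_h=\frac{\theta_0}{\kappa}\sum_jw_j(h)\gamma(x_j-x)\ge\frac{\theta_0\Gamma_n(h)}{4\kappa}\ge ch^2-C\Delta^2.$$

Because $\rho$ is smooth, $\bar\varepsilon$ has a mean square derivative $\bar\varepsilon'$ that is Gaussian and mean square continuous. Take a measurable version and define

$$S(r)=\int_{[x-r,x+r]\cap[0,1]}|\bar\varepsilon'(t)-\bar\varepsilon'(x)|\,dt.$$

The $L^4$ norm of $S(r)$ is at most $r\,\tau(r)m^{-1/2}$, where $\tau$ is bounded, does not depend on $m$, and tends to 0 with $r$. Since $|\sum_jw_j(h)(x_j-x)|\le\Delta$, we have almost surely, for all $h$ at once,

$$\hat f_h-\bar y(x)\ge ch^2-S(h+\Delta)-\Delta|\bar\varepsilon'(x)|-C\Delta^2.$$

By (2.1), $\Delta=o(1/m)$, so the last two terms have expectation $o(1/m)$.

Put $r_l=2^lm^{-1/2}$ for $l\ge0$. If $h\le r_0$, then $S(h+\Delta)\le S(r_1)$. If $r_l<h\le r_{l+1}$, then

$$S(h+\Delta)-ch^2\le S(r_{l+2})-cr_l^2\le S(r_{l+2})^4/(cr_l^2)^3.$$

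By dominated convergence,

$$E\sup_h\{S(h+\Delta)-ch^2\}_+\le\frac{2\tau(r_1)}m+\frac Cm\sum_{l\ge0}4^{-l}\tau(r_{l+2})^4=o(1/m).$$

This proves that $u(\theta_0)\ge-o(1)$.

Now let $I=[\theta_0,\theta_1]$. Take $\phi=1$ on $I$, and let it decrease linearly to 0 on $[\theta_1,\theta_1+A]$. By (A.10), $\int V_m\phi^2\le4\kappa^2/A+o(1)$. By hypothesis, the negative part of $V_m$ tends to 0 uniformly on the support of $\phi$. Thus $\limsup\int_I|V_m|\le4\kappa^2/A$. Letting $A\to\infty$ proves (a).

(b) Apply (A.10) with $\theta_0=e^{-A}$ and $\phi(\theta)=\theta^{1/2}\psi(\theta)$, where $\psi(\theta)=(1-|\log\theta|/A)_+$. The boundary term vanishes, and

$$4\int\phi'^2-\int\phi^2/\theta^2=4\int\psi\psi'+4\int\theta\psi'^2=8/A.$$

Therefore $\int(V_m-\kappa^2/\theta^2)\phi^2\le8\kappa^2/A$. By hypothesis, the negative part of the integrand tends to 0 uniformly. For large $A$ we have $\phi^2\ge\theta/4$ on $I$, and so

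$$\limsup_m\int_I|V_m-\kappa^2/\theta^2|\,\theta\,d\theta\le32\kappa^2/A.$$

Letting $A\to\infty$ proves (b). ∎
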